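# Closing Arms in Adaptive Experiments: The Frontier between Regret and Closing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies bandit experiments in which arms are closed irrevocably, one at a time, and the cost of each period depends on which arms remain open. For arms from a common one-dimensional exponential family, we determine the optimal instance-dependent cost as the population grows. It is attained by *staircases*, which test one challenger at a time against a growing sample from the best arm. We also find the asymptotic Pareto frontier between regret and the $K-1$ closing times. It has $K-1$ degrees of freedom, yet all of it is attained by closing arms from worst to best. Sampling in information-balanced proportions, which is optimal when only total length is priced, cannot close any arm early. It can lose a factor approaching $K/2$ when every open arm costs the same. For Gaussian arms with a common known variance, one algorithm is within a factor $4/3$ of optimal for regret and for every closing time at once, and no smaller constant holds for all instances.

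**Keywords:** multi-armed bandits, best-arm identification, regret, arm elimination, scheduling

## 1. Introduction

An experiment with $K$ arms must eventually discard $K-1$ of them. Qin and Russo (2024a,b) charge for every period until this is done. They find that efficient algorithms are *information-balanced*: evidence accumulates at the same rate against all suboptimal arms. The cost function affects only the exploitation rate, the share of samples given to the best arm.

Under information balance, a hopeless arm survives as long as the runner-up. This is harmless if the operating charge is flat. But part of that charge is typically incurred arm by arm, since each drug must be supplied and each product variant maintained. We ask what replaces information balance when closing an arm lowers the cost of continuing.

There are $K\ge2$ arms and a population of $T$ individuals. Arm $i$ produces independent outcomes with mean $\theta_i$, drawn from a regular one-dimensional exponential family that is common to all arms. The set $\Theta$ consists of the mean vectors with a unique best arm $I^*$.

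An algorithm, which knows $T$ and may randomize, maintains nonempty sets of open arms $[K]\supseteq A_0\supseteq A_1\supseteq\cdots$. While $|A_t|\ge2$, it samples an arm $I_t\in A_t$. Once a single arm $\hat I$ is open, that arm is deployed to everyone who remains. Let $\tau_k$ be the first time at which at least $k$ arms are closed, or $T$ if this never happens. The experiment's length is $\tau=\tau_{K-1}$, and its cost is

$$
\mathrm{Cost}_\theta(T,\mathtt{Alg})=\mathbb E_\theta\left[\sum_{t=0}^{\tau-1}\big(c(A_t,\theta)+C_{I_t}(\theta)\big)+(T-\tau)\Delta_{\hat I}(\theta)\right].
$$

Here $c$ is the operating cost, $C_i$ the sampling cost and $\Delta_i$ the deployment cost. We often suppress the argument $\theta$. Two assumptions hold throughout.

**Assumption 1.** *The functions $c$ and $C_i$ are nonnegative and continuous on $\Theta$. The cost $c(A)$ is nondecreasing in $A$, and $c(A)+C_i>0$ whenever $i\in A$ and $|A|\ge2$.*

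**Assumption 2.** *$\Delta_{I^*}=0$, and $0<\Delta_j<\infty$ for $j\ne I^*$.*

When $c$ does not depend on $A$, this is the model of Qin and Russo.

**Example 1 (Regret and closing times).** Let $C_i=\Delta_i=\theta_{I^*}-\theta_i$ and $c(A)=h(|A|)$, where $0=h(1)<h(2)\le\dots\le h(K)$. Then

$$
\mathrm{Cost}_\theta=\sum_{k=1}^{K-1}\big(h(K-k+1)-h(K-k)\big)\,\mathbb E_\theta[\tau_k]+\mathrm{Regret}_\theta ,
$$

where regret is accumulated over the whole population. If $h(m)=m$ for $m\ge 2$, the first term counts the arm-periods for which the experiment must be supplied.

## 2. Contributions and main results

**Asymptotic performance limits.** An algorithm is *uniformly good* if its cost is $o(T^a)$ for every $\theta\in\Theta$ and $a>0$. Under our assumptions, this property does not depend on the cost functions. Let $\mathrm{NC}^*_\theta$ be the infimum of $\limsup_T\mathrm{Cost}_\theta(T,\mathtt{Alg})/\log T$ over uniformly good algorithms.

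Fix $\theta$, label its best arm $1$, and call the other arms *challengers*. For a challenger $j$, put $g_j=\theta_1-\theta_j$ and $u_j=1/\mathrm{KL}(\theta_1,\theta_j)$. For $r>u_j$, let $n_j(r)$ be the least $n$ such that

$$
r\,\mathrm{KL}(\theta_1,x)+n\,\mathrm{KL}(\theta_j,x)\ge1\quad\text{for all }x\in[\theta_j,\theta_1], \tag{1}
$$

and let $x_j(r)$ be the point at which equality then holds. In units of $\log T$, $n_j(r)$ is the number of samples needed to rule out arm $j$ against $r$ samples of the best arm.

A *staircase* is an ordering $j_1,\dots,j_{K-1}$ of the challengers, together with levels $r_1\le\dots\le r_{K-1}$ satisfying $r_k>u_{j_k}$. In stage $k$, it raises the best arm's count to $r_k$, takes $n_{j_k}(r_k)$ samples of $j_k$, and closes $j_k$. Its closing times and regret are

$$
t_k=r_k+\sum_{i\le k}n_{j_i}(r_i),\qquad \mathrm{Reg}=\sum_k g_{j_k}n_{j_k}(r_k).
$$

Write $c_k=c([K]\setminus\{j_1,\dots,j_{k-1}\})$ for $k<K$, and $c_K=0$. The cost of the staircase is

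$$
F=\sum_{k}(c_k-c_{k+1})t_k+C_1r_{K-1}+\sum_kC_{j_k}n_{j_k}(r_k)=\sum_k\big[a_kr_k+b_kn_{j_k}(r_k)\big], \tag{2}
$$

where $a_k=c_k-c_{k+1}+C_1\mathbf 1\{k=K-1\}$ and $b_k=c_k+C_{j_k}$.

**Theorem 1.** *For every $\theta\in\Theta$, $\mathrm{NC}^*_\theta$ is the minimum of $F$ over staircases. Every uniformly good algorithm has $\liminf_T\mathrm{Cost}_\theta/\log T\ge \mathrm{NC}^*_\theta$, and one algorithm attains this bound at all $\theta$. At an optimal staircase, with $\bar\theta_k=x_{j_k}(r_k)$,*

$$
\mathrm{NC}^*_\theta=\sum_{k=1}^{K-1}\frac{c_k+C_{j_k}}{\mathrm{KL}(\theta_{j_k},\bar\theta_k)} .
$$

The formula has the shape found by Lai and Robbins (1985). Each challenger is charged the per-period cost of the stage in which it is tested.

The lower bound is not a pairwise statement. An arm can be closed once it is implausible that it is best, and every better arm contributes evidence on that question. Several lightly sampled good arms can together rule out a bad one that none of them rules out alone. Theorem 1 says that planning to use such evidence never pays, even when the best arm is the most expensive to sample.

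For a given order, minimizing (2) is a separable convex problem with a chain constraint, which the pool-adjacent-violators algorithm solves (Best et al., 2000). On each maximal block $B$ of stages sharing a level, the solution satisfies

$$
\sum_{k\in B}b_k\,\frac{\mathrm{KL}(\theta_1,\bar\theta_k)}{\mathrm{KL}(\theta_{j_k},\bar\theta_k)}=\sum_{k\in B}a_k. \tag{3}
$$

If $c$ is flat, only $a_{K-1}$ is positive. There is then a single block, and we recover the allocation of Qin and Russo.

**Universality of the closing order.** Call a staircase *worst-first* if $\theta_{j_1}\le\dots\le\theta_{j_{K-1}}$. For such a staircase, write $v(r)=(t_1,\dots,t_{K-1},\mathrm{Reg})$. For an algorithm, write

$$
v_T=\big(\mathbb E_\theta\tau_1,\dots,\mathbb E_\theta\tau_{K-1},\mathrm{Regret}_\theta\big)/\log T .
$$

**Theorem 2.** *Fix $\theta\in\Theta$.*

*(a) For a uniformly good algorithm, every finite limit point of $v_T$ is coordinatewise at least $v(r)$ for some worst-first staircase.*

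*(b) Every $v(r)$ is the limit of $v_T$ for some uniformly good algorithm.*

*(c) The vectors $v(r)$ with $|n'_{j_k}(r_k)|<1$ for all $k$ are distinct and Pareto optimal. These levels include a nonempty open subset of $\mathbb R^{K-1}$.*

The one-dimensional frontier between regret and length therefore becomes a frontier with $K-1$ degrees of freedom. What remains universal is the order. It is the same for every exponential family and every objective that increases in regret and the closing times.

Theorem 2 recalls the shortest-job-first rule, but here the job lengths depend on how much the best arm has been sampled. The proof shows that stronger challengers gain more from those samples, in both time and regret.

For a set $S$ of challengers, define

$$
L(S)=\min_{r>\max_{j\in S}u_j}\Big\{r+\sum_{j\in S}n_j(r)\Big\}.
$$

This is the best-arm identification complexity of the arms $\{1\}\cup S$ (Garivier and Kaufmann, 2016). Let $W_k$ be a set of $k$ worst arms.

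**Corollary 1.** *Every uniformly good algorithm has $\liminf_T\mathbb E_\theta\tau_k/\log T\ge L(W_k)$, and for each $k$ this bound is attainable.*

The optimal time to reach a shortlist thus does not depend on the arms that are on it, apart from the best one.

**The price of information balance.** A positive probability vector $p$ is *information-balanced* if $\min_x[p_1\mathrm{KL}(\theta_1,x)+p_j\mathrm{KL}(\theta_j,x)]$ takes the same value, denoted $1/L_p$, for all challengers $j$. Such vectors are the limiting proportions of top-two sampling (Russo, 2020), and $L_p\log T$ is the resulting experiment length.

**Theorem 3.** *Suppose that, until its first closing, a uniformly good algorithm samples by a rule that does not depend on $T$. Suppose also that this rule's proportions converge almost surely under $\theta$ to an information-balanced $p$. Then*

$$
\liminf_T\mathbb E_\theta\tau_1/\log T\ge L_p\ge L(W_{K-1}).
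$$

*In Example 1, its normalized cost is therefore at least $h(K)L(W_{K-1})$. If $\theta_2\uparrow\theta_1$ with the other means fixed, the ratio of this bound to $\mathrm{NC}^*_\theta$ tends to $h(K)/h(2)$.*

No closing rule can repair this loss, and neither can tuning the exploitation rate. The factor $h(K)/h(2)$ is also the most that can be lost by treating the operating cost as flat. It equals $K/2$ when all open arms cost the same.

**One tuning parameter nearly suffices.** Let $\mathrm{LR}=\sum_{j\neq1} g_j/\mathrm{KL}(\theta_j,\theta_1)$ be the Lai–Robbins constant. For $\rho>1$, define $s_j$ by $n_j(s_j)=\rho/\mathrm{KL}(\theta_j,\theta_1)$, and set

$$
\gamma=\max_{j\ne1}\frac{s_j+n_j(s_j)}{L(\{j\})}.
$$

Thus $\gamma$ is the largest slowdown, among the *two-armed* experiments $\{1,j\}$, incurred by holding regret to $\rho$ times its optimum.

**Theorem 4.** *For each $\rho>1$, there is a uniformly good algorithm that does not use the cost functions and, for every $\theta\in\Theta$ and every $k$, satisfies*

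$$
\limsup_T\frac{\mathrm{Regret}_\theta}{\log T}\le\rho\,\mathrm{LR},\qquad
\limsup_T\frac{\mathbb E_\theta\tau_k}{\log T}\le\max\{\rho,\gamma\}\,L(W_k).
$$

**Corollary 2.** *Let the arms be Gaussian with a common known variance.*

*(a) With $\rho=4/3$, both factors in Theorem 4 equal $4/3$. For each $K$, no smaller common factor holds at all instances.*

*(b) Let $C_i=g_i$, with $g_1=0$, and let $c(A)=\omega_0+\sum_{i\in A}\omega_i$, with $\omega_0>0$ and $\omega_i\ge0$. A staircase with $F\le\frac43\mathrm{NC}^*_\theta$ can be computed in polynomial time.*

The staircase in (a) is simple. It tests the worst open arm, and closes it when the best arm has three times as many samples.

The table evaluates our formulas, in units of $\log T$, for unit-variance Gaussian arms with means $(1,2,3,4,5)$. This is the mean vector used by Qin and Russo (2024a).

| Design | $t_1$ | $t_2$ | $t_3$ | $t_4$ | Arm-periods | Regret |
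|---|---|---|---|---|---|---|
| Fastest balanced proportions | 8.94 | 8.94 | 8.94 | 8.94 | 44.7 | 6.34 |
| Staircase minimizing arm-periods | 0.59 | 1.18 | 2.67 | 9.30 | 23.0 | 7.30 |
| Staircase with $\rho=4/3$ | 0.67 | 1.35 | 3.13 | 11.80 | 28.7 | 5.56 |

**Limitations.** The results are first-order and hold at fixed instances. They use that all arms belong to one family and that each sample takes one period. For arm-specific operating costs, Theorem 1 leaves a minimum over $(K-1)!$ orders. We do not determine the complexity of computing it exactly.

## 3. Literature review

The closest work is that of Qin and Russo (2024a,b), whose objective and Lai–Robbins-type formula we extend. Chan and Lai (2006), Kanarios et al. (2024) and Harding and Kandasamy (2025) also put prices on samples, but not on open arms. Elimination is a classical algorithmic device (Paulson, 1964; Even-Dar et al., 2006; Tirinzoni and Degenne, 2022). In that literature, statistical performance is judged by the final sample count. We know of no earlier characterization of the achievable closing times.

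Several decision times appear in good-arm identification (Kano et al., 2019) and in anomaly localization with holding costs (Cohen et al., 2014). Those problems test each arm against a known benchmark. In ours, the benchmark must itself be sampled, which couples the tests. Kaufmann et al. (2018) aggregate evidence across arms to compare an extreme mean with a known threshold, and they find that the optimal allocation for certifying a crossing uses only the extreme arm. Lemma 2 is a counterpart for unknown benchmarks and nested decisions.

Our proofs use the change of measure of Lai and Robbins (1985). As in Degenne and Koolen (2019), it is applied in probability because several answers are correct. The pilot-then-plan construction goes back to Kiefer and Sacks (1963), and the adjacent interchange argument to Smith (1956).

## 4. Proofs

Write $d=\mathrm{KL}$, $\ell=\log T$, and $d^+(\theta_i,x)=d(\theta_i,x)\mathbf 1\{x<\theta_i\}$. Let $N_i(t)$ count the samples of arm $i$ before time $t$. With $V$ the variance function of the family,

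$$
d(\mu,x)=\int_\mu^x\frac{y-\mu}{V(y)}\,dy .
$$

This identity gives two monotonicity facts.

**(M1)** *If $\theta_i\le\theta_j<x\le\theta_1$, then $d(\theta_j,x)/d(\theta_i,x)$ is nondecreasing in $x$ and at most $g_j/g_i\le1$.*

Indeed, the ratio is the average over $[\theta_i,x]$ of the nondecreasing function $(y-\theta_j)^+/(y-\theta_i)$, with weight $(y-\theta_i)/V(y)$. That function equals $g_j/g_i$ at $y=\theta_1$.

**(M2)** *For $x<\theta_1$, the ratio $d^+(\theta_i,x)/d(\theta_1,x)$ is nonincreasing in $x$ and at most $1$.*

This ratio is the average over $[x,\theta_1]$ of the nonincreasing function $(\theta_i-y)^+/(\theta_1-y)\le 1$, with weight $(\theta_1-y)/V(y)$.

### 4.1 Geometry of staircases

**Lemma 1.** *Let $j$ be a challenger.*

*(i) For $r,n\ge0$, condition (1) holds if and only if $r>u_j$ and $n\ge n_j(r)$. The point $x_j(r)\in(\theta_j,\theta_1)$ is unique, and $r\,d(\theta_1,x_j(r))<1$.*

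*(ii) The function $n_j$ is jointly continuous in $(\theta,r)$. It is strictly convex in $r$ and decreases from $\infty$ to $1/d(\theta_j,\theta_1)$, with derivative $n_j'=-d(\theta_1,x_j)/d(\theta_j,x_j)$.*

*(iii) If $\theta_i\le\theta_j$, then on $r>u_j$ we have $n_i\le n_j$, and both $n_j-n_i$ and $g_jn_j-g_in_i$ are nonincreasing.*

*Proof.* (i) If $r\le u_j$, then (1) fails at or just above $\theta_j$, where its first term decreases linearly and its second is quadratic. If $r>u_j$, the function

$$
\varphi_j(x)=\frac{1-r\,d(\theta_1,x)}{d(\theta_j,x)}
$$

is negative near $\theta_j$ and positive at $\theta_1$. Condition (1) then says $n\ge\max\varphi_j=n_j(r)>0$.

At $n=n_j(r)$, the maximizers of $\varphi_j$ are the minimizers of the left side of (1). That side has derivative $[r(x-\theta_1)+n(x-\theta_j)]/V(x)$. Hence $x_j=(r\theta_1+n_j\theta_j)/(r+n_j)$.

(ii) The maximum and envelope theorems give continuity and the derivative. As $r$ increases, $n_j$ falls, so $x_j$ rises and $|n_j'|$ strictly falls. If $n_j$ stayed bounded as $r\downarrow u_j$, then (1) would hold at $r=u_j$, contradicting (i). As $r\to\infty$, we have $x_j\to\theta_1$ and $1/d(\theta_j,\theta_1)\le n_j\le1/d(\theta_j,x_j)$.

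(iii) The functions $\varphi_i$ and $\varphi_j$ are positive on the same subinterval of $(\theta_j,\theta_1]$. By (M1), $\varphi_i/\varphi_j$ is nondecreasing and at most $1$ there. Thus $n_i\le n_j$ and $x_i\ge x_j$. Using (M1) again,

$$
g_i|n_i'|=g_i\frac{d(\theta_1,x_i)}{d(\theta_i,x_i)}\le g_i\frac{d(\theta_1,x_j)}{d(\theta_i,x_j)}\le g_j\frac{d(\theta_1,x_j)}{d(\theta_j,x_j)}=g_j|n_j'|.
$$

Since $g_i\ge g_j$, it also follows that $|n_i'|\le|n_j'|$. ∎

For $N\in\mathbb R_+^K$, define the pooled evidence $G_N(x)=\sum_iN_i\,d^+(\theta_i,x)$. Call a challenger $j$ *closable at $N$* if

$$
G_N(x)+N_j\,d(\theta_j,x)\ge1\quad\text{for all }x\in[\theta_j,\theta_1]. \tag{4}
$$

**Lemma 2 (One reference arm suffices).** *Let $j_1,\dots,j_m$ be distinct challengers. Let $N^1\le\dots\le N^m$, with $j_k$ closable at $N^k$. Then there are levels $r_1\le\dots\le r_m$ such that*

$$
r_k>u_{j_k},\qquad N^k_{j_k}\ge n_{j_k}(r_k),\qquad \sum_iN^k_i\ge r_k+\sum_{i\le k}n_{j_i}(r_i).
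$$

*If $m=K-1$, then $r_m=N^m_1$.*

*Proof.* Suppose $j$ is closable at $N$. Then $G_N(\theta_j)\ge1$ and $G_N(\theta_1)=0$. Also, $G_N$ is continuous, and strictly decreasing wherever it is positive. So $G_N(y)=1$ has a unique solution $y=y(N)$, and $\theta_j\le y<\theta_1$. Set $r(N)=1/d(\theta_1,y)$. Both $y$ and $r$ are nondecreasing in $N$.

For $x\in[y,\theta_1]$, (M2) gives $G_N(x)\le r(N)\,d(\theta_1,x)$. For $x\in[\theta_j,y]$, we have $r(N)\,d(\theta_1,x)\ge1$. So (4) implies (1) for the pair $(r(N),N_j)$. By Lemma 1, $r(N)>u_j$ and $N_j\ge n_j(r(N))$.

By (M2) again,

$$
r(N)=\frac{G_N(y)}{d(\theta_1,y)}\le\sum_{i:\theta_i>y}N_i .
$$

No closable arm appears in this sum. Now take $r_k=r(N^k)$. The arms $j_1,\dots,j_k$ are all closable at $N^k$, so

$$
\sum_iN_i^k\ge r_k+\sum_{i\le k}N^k_{j_i}\ge r_k+\sum_{i\le k}n_{j_i}(r_i).
$$

If every challenger is closable, only arm $1$ contributes to $G_N(y)$, and $r(N)=N_1$. ∎

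**Lemma 3 (Sorting).** *Putting a staircase in worst-first order, while keeping its sequence of levels, gives a staircase with no larger $t_1,\dots,t_{K-1}$ and $\mathrm{Reg}$.*

*Proof.* Suppose $j$ is tested at level $r$, and a worse arm $i$ is tested next, at level $r'\ge r$. Swapping them is feasible because $u_i\le u_j<r$. Lemma 1(iii) gives

$$
n_i(r)\le n_j(r),\qquad n_i(r)+n_j(r')\le n_j(r)+n_i(r'),
$$

$$
g_in_i(r)+g_jn_j(r')\le g_jn_j(r)+g_in_i(r').
$$

These inequalities control, respectively, the first affected closing time, all later ones, and the regret. Finitely many swaps sort the order. ∎

### 4.2 Evidence required for closing

Let $\sigma_j$ be the time at which arm $j$ is closed, with $\sigma_j=\infty$ if it is never closed.

**Lemma 4.** *Fix a uniformly good algorithm, $M>0$ and $\varepsilon\in(0,1)$. With $\mathbb P_\theta$-probability tending to one, $\sigma_1>M\ell$, and every challenger $j$ with $\sigma_j\le M\ell$ is closable at $N(\sigma_j)/((1-\varepsilon)\ell)$.*

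*Proof.* Let $\lambda\in\Theta$ have best arm $j$. Under $\lambda$, every period after $\sigma_j$ costs at least a positive constant. Hence

$$
\mathbb P_\lambda(\sigma_j\le M\ell)\le T^{-1+o(1)}.
$$

Taking $\lambda=\theta$ proves the first claim.

Now let $j\ne1$, and let $\Lambda_t$ be the log-likelihood ratio of $\theta$ to $\lambda$. A change of measure gives

$$
\mathbb P_\theta\big(\sigma_j\le M\ell,\ \Lambda_{\sigma_j}\le(1-\varepsilon/4)\ell\big)\le T^{1-\varepsilon/4}\,\mathbb P_\lambda(\sigma_j\le M\ell)\to0 .
$$

The process $\Lambda_t-\sum_iN_i(t)d(\theta_i,\lambda_i)$ is a $\mathbb P_\theta$-martingale whose increments have bounded variance. By Doob's inequality, its maximum modulus up to time $M\ell$ is $o(\ell)$ in probability. So, with probability tending to one,

$$
\sigma_j\le M\ell\quad\Longrightarrow\quad\sum_iN_i(\sigma_j)\,d(\theta_i,\lambda_i)\ge(1-\varepsilon/2)\ell. \tag{5}
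$$

For $x\in[\theta_j,\theta_1]$, define $\lambda^x_j=x$ and $\lambda^x_i=\min\{\theta_i,x\}$ for $i\neq j$. The left side of (4) equals $\sum_iN_i\,d(\theta_i,\lambda_i^x)$. Raising coordinate $j$ slightly makes $j$ the unique best arm. By compactness, there is therefore a finite set of instances with best arm $j$ such that each $\lambda^x$ has a member $\lambda$ of the set with

$$
\max_i|d(\theta_i,\lambda_i)-d(\theta_i,\lambda_i^x)|\le\frac{\varepsilon}{2M}.
$$

Apply (5) to this finite set, for each $j$. ∎

### 4.3 Implementing a staircase

A *planner* is a measurable rule that assigns to each $\vartheta\in\Theta$ either a staircase for $\vartheta$ or nothing. Given a planner, put $\eta=\ell^{-1/8}$ and run the following algorithm.

1. **Pilot.** Sample each arm $\lceil\sqrt\ell\rceil$ times, and let $i$ be the empirically best arm. Form $\vartheta$ by lowering its sample mean by $\eta$ and raising all other sample means by $\eta$. If $\vartheta\in\Theta$ has best arm $i$ and the planner returns a staircase with $t_{K-1}\le\ell$, go to step 2. Otherwise go to step 3.
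2. **Stages.** Discard the pilot data. In stage $k$, bring arm $i$ to $\lceil\ell r_k\rceil$ samples and take $\lceil\ell\, n_{j_k}(r_k)\rceil$ samples of $j_k$, with $n_{j_k}$ computed at $\vartheta$. If the sample means satisfy $\bar X_i\ge\vartheta_i$ and $\bar X_{j_k}\le\vartheta_{j_k}$, close $j_k$. Otherwise go to step 3.
3. **Fallback.** Take $\lceil\ell^2\rceil$ new samples of each open arm, and deploy the one with the largest mean on these samples.

**Lemma 5.** *This algorithm has $\tau=O(\ell^2)$ surely, and $O(1)$ expected deployment cost at every $\theta\in\Theta$. In particular, it is uniformly good.*

*Suppose the planner returns staircases of bounded length on a neighborhood of $\theta$. Then, outside an event of probability $o(\ell^{-2})$, we have $\|\vartheta-\theta\|_\infty\le2\eta$, the arms close in the planned order, and the closing times and sample counts are $\ell$ times the planned ones up to $O(\sqrt\ell)$.*

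*Proof.* The bound on $\tau$ is immediate. Condition on the pilot, and suppose the true best arm is $j=j_k\ne i$. Let $x$ be the point of $[\vartheta_j,\vartheta_i]$ nearest to $\theta_j$. Then either $x=\vartheta_i$ or $\theta_i\le x$. Likewise, either $x=\vartheta_j$ or $\theta_j\ge x$.

The planned sample sizes are fixed given the pilot. By independence and Chernoff's inequality, step 2 closes $j$ with probability at most

$$
\exp\big\{-\ell\,[r_k\,d(\vartheta_i,x)+n_j(r_k)\,d(\vartheta_j,x)]\big\}\le 1/T,
$$

where the last inequality is (1) at $\vartheta$. If the best arm is open in step 3, that step errs with probability $e^{-\Omega(\ell^2)}$. This proves the first part.

Except with probability $e^{-\Omega(\ell^{1/4})}$, all pilot means are within $\eta/2$ of $\theta$. For large $T$, this implies that $i=1$ and that step 2 is entered. It also gives $\vartheta_1\le\theta_1-\eta/2$ and $\vartheta_j\ge\theta_j+\eta/2$ for all challengers $j$. By Lemma 1, every test in step 2 uses $\Omega(\ell)$ samples of both its arms. So all tests pass except with probability $e^{-\Omega(\ell^{3/4})}$. ∎

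Since $\tau=O(\ell^2)$, the exceptional event contributes $o(1)$ to expected counts and closing times.

### 4.4 Proofs of the main results

**Proof of Theorem 1.** Fix an order. In (2), we have $a_k\ge0$, $a_{K-1}>0$ and $b_k>0$. By Lemma 1(ii), $F$ is strictly convex with compact sublevel sets, so it has a unique minimizer. Let $F^*(\theta)$ be the minimum over orders and levels.

*Lower bound.* Let $\kappa>0$ be the least per-period cost of experimenting, and apply Lemma 4 with $M=F^*(\theta)/\kappa$. If $\tau>M\ell$, the realized cost is at least $F^*(\theta)\ell$.

Otherwise, on the event in Lemma 4, arm $1$ is deployed. List the challengers in the order they were closed, breaking ties arbitrarily. The realized cost is

$$
\sum_k(c_k-c_{k+1})\tau_k+\sum_iC_iN_i(\tau).
$$

All coefficients here are nonnegative. Lemma 2, applied to $N^k=N(\tau_k)/((1-\varepsilon)\ell)$, bounds this cost below by $(1-\varepsilon)\ell F^*(\theta)$. Take expectations, let $T\to\infty$, and then let $\varepsilon\downarrow0$.

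*Upper bound.* Use the planner that returns an optimal staircase for $\vartheta$. An optimal staircase for $\theta$ remains feasible nearby, and its cost varies continuously. Thus $\limsup_{\vartheta\to\theta}F^*(\vartheta)\le F^*(\theta)$.

The finitely many per-period costs are positive and continuous. Planned lengths are therefore bounded near $\theta$. Moreover, pricing a plan at $\theta$ instead of $\vartheta$ changes its cost by a factor $1+o(1)$. Lemma 5 gives a cost of at most $(F^*(\theta)+o(1))\ell$.

*Formula.* The common level of a maximal block can be moved slightly in either direction without losing feasibility. The resulting first-order condition is (3). Multiply it by that level and sum over blocks to obtain

$$
F^*=\sum_kb_k\,\frac{r_k\,d(\theta_1,\bar\theta_k)+n_{j_k}(r_k)\,d(\theta_{j_k},\bar\theta_k)}{d(\theta_{j_k},\bar\theta_k)} .
$$

Each numerator equals one. ∎

**Proof of Theorem 2.** (a) Let $\mathcal U$ be the set of vectors that are coordinatewise at least some $v(r)$. It is convex because each coordinate of $v(r)$ is convex. It is closed because the sublevel sets of $t_{K-1}(r)$ are compact.

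Suppose a finite limit point $z$ lies outside $\mathcal U$. Then some $w\ge0$ satisfies $w\cdot z<\inf_rw\cdot v(r)$. Adding a small constant to each coordinate of $w$ preserves this inequality, so we may take $w>0$. After scaling, $w$ defines a cost as in Example 1. By Theorem 1 and Lemma 3, $w\cdot z\ge\min_rw\cdot v(r)$, a contradiction.

(b) Use the planner that returns the given levels, in the worst-first order of $\vartheta$, whenever this is feasible. The sorted means are continuous in $\vartheta$, so Lemma 5 gives $v_T\to v(r)$.

(c) Put $q_k=|n_{j_k}'(r_k)|<1$. Starting from $c_K=0$, define

$$
c_k=\frac{c_{k+1}+g_{j_k}q_k}{1-q_k}>c_{k+1}.
$$

With the corresponding costs from Example 1, we have $a_k=b_kq_k$ for every $k$. So $r$ is the unique minimizer of a strictly positive combination of the coordinates of $v$. This proves Pareto optimality and distinctness. Finally, $n_j'(r)\to0$ as $r\to\infty$, so all sufficiently large, strictly increasing levels qualify. ∎

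**Proof of Corollary 1.** Since each $n_j$ is decreasing, the first $k$ stages of any staircase satisfy

$$
t_k\ge r_k+\sum_{i\le k}n_{j_i}(r_k)\ge L(\{j_1,\dots,j_k\})\ge L(W_k). \tag{6}
$$

The last step uses Lemma 1(iii). Lemma 4 with $M=L(W_k)$ and Lemma 2 with $m=k$ now give the lower bound. To attain it, apply Theorem 2(b) with the first $k$ levels equal to the minimizer defining $L(W_k)$. ∎

**Proof of Theorem 3.** Put $r=L_pp_1$. Information balance gives $L_pp_j=n_j(r)$ for every challenger. Hence $L_p=r+\sum_jn_j(r)\ge L(W_{K-1})$.

For any challengers $i$ and $j$, Lemma 1 gives

$$
r\,d(\theta_1,x_j(r))<1<r\,d(\theta_1,\theta_i).
$$

So $x=x_j(r)$ exceeds the mean of every challenger. Only arm $1$ contributes to $G_p(x)$, and

$$
G_p(x)+p_j\,d(\theta_j,x)=1/L_p .
$$

Apply Lemma 4 with $M=L_p$. On its event, either $\tau_1>L_p\ell$, or the first arm closed is a challenger that is closable at $N(\tau_1)/((1-\varepsilon)\ell)$. In the second case, Lemma 2 gives $\tau_1=\Omega(\ell)$, so $N(\tau_1)/\tau_1=p+o(1)$ in probability. Evaluating (4) at $x_j(r)$ yields $\tau_1\ge(1-\varepsilon-o(1))L_p\ell$. This proves the bound on $\tau_1$, and each period before $\tau_1$ costs at least $h(K)$.

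For the last claim, (6) gives $\mathrm{NC}^*_\theta\ge h(2)L(W_{K-1})$. In the other direction, close arms $3,\dots,K$ at one fixed feasible level. Then close arm $2$ at the minimizer defining $L(\{2\})$. That minimizer exceeds $u_2$, which tends to infinity, so this is eventually a staircase. Therefore

$$
\mathrm{NC}^*_\theta\le O(1)+(h(2)+g_2)L(\{2\}).
$$

Since $g_2\to0$ and $L(W_{K-1})\ge L(\{2\})\to\infty$, the claim follows. ∎

**Proof of Theorem 4.** For any order, take $r_k=\max_{i\le k}s_{j_i}$. Then $n_{j_k}(r_k)\le\rho/d(\theta_{j_k},\theta_1)$, so $\mathrm{Reg}\le\rho\,\mathrm{LR}$.

Fix $k$, and let $S=\{j_1,\dots,j_k\}$. Choose $j\in S$ with $s_j=r_k$, and put $U=\sum_{i\in S\setminus\{j\}}1/d(\theta_i,\theta_1)$. Then

$$
t_k\le s_j+n_j(s_j)+\rho U\le\gamma L(\{j\})+\rho U,\qquad L(S)\ge L(\{j\})+U. \tag{7}
$$

Thus $t_k\le\max\{\rho,\gamma\}L(S)$. Now use these levels in worst-first order as the planner. Each $s_j$ is continuous in the instance by Lemma 1(ii), so Lemma 5 completes the proof. ∎

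**Proof of Corollary 2.** For Gaussian arms, $d$ is symmetric and

$$
n_j(r)=\frac{u_jr}{r-u_j},\qquad L(\{j\})=4u_j,\qquad s_j=\frac{\rho u_j}{\rho-1},\qquad\gamma=\frac{\rho^2}{4(\rho-1)}.
$$

(a) At $\rho=4/3$, we get $\gamma=4/3$. For $K=2$, a staircase with regret ratio $\rho$ has length ratio $\gamma$, and $\gamma>4/3$ whenever $\rho<4/3$. Theorem 2(a) extends this obstruction to all uniformly good algorithms.

For $K>2$, keep $g_2$ fixed and let the other gaps tend to infinity. Then $\mathrm{LR}\to g_2u_2$ and $L(W_{K-1})\to4u_2$. Every worst-first staircase has $\mathrm{Reg}\ge g_2n_2(r_{K-1})$ and $t_{K-1}\ge r_{K-1}+n_2(r_{K-1})$. The two-armed obstruction therefore persists in the limit.

(b) Let $f(S)=3\max_{j\in S}u_j+\sum_{j\in S}u_j$ and $S_k=\{j_1,\dots,j_k\}$. By (6) and (7), every staircase has $t_k\ge f(S_k)$. In any order, the levels in the proof of Theorem 4 with $\rho=4/3$ give $t_k\le\frac43f(S_k)$ and $\mathrm{Reg}\le\frac43\mathrm{LR}$. Here

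$$
F=\sum_k\omega_{j_k}t_k+(\omega_0+\omega_1)t_{K-1}+\mathrm{Reg}.
$$

Every staircase has $\mathrm{Reg}\ge\mathrm{LR}$, and $f(S_{K-1})$ does not depend on the order. It therefore suffices to minimize $\sum_k\omega_{j_k}f(S_k)$ over orders.

This is a single-machine scheduling problem. Challenger $j$ is a job of length $u_j$ and weight $\omega_j$. Add a chain of weightless setup jobs whose cumulative lengths are the sorted values $3u_j$, and require job $j$ to follow the setup that ends at $3u_j$. When setups are done only as needed, job $j_k$ completes at time $f(S_k)$. The precedence constraints form a rooted tree. Under such constraints, total weighted completion time can be minimized in polynomial time (Horn, 1972). ∎
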